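# An elementary proof of asymptotic normality for parametrically guided density and hazard estimators with censored data

Claude

*Autonomous unpublished manuscript*

### Abstract

Talamakrouni, Van Keilegom and El Ghouch proved that the parametrically guided kernel density estimator is asymptotically normal under independent, continuously distributed right censoring. Their theorem holds at a fixed point below the right endpoint of the observed times, where the true density and the limiting guide are positive and twice continuously differentiable. A short proof is given that uses no asymptotic theory for the Kaplan-Meier estimator. Censoring is handled by a linear recursion for the Kaplan-Meier jumps and by the variance of a sample mean. The proof needs less than the original one: a bounded, symmetric, compactly supported probability kernel, a bandwidth with $h\to0$ and $nh\to\infty$, a guide that is locally Lipschitz in its parameter, and a parameter error of order $o_p((nh)^{-1/2})$. The result for the hazard function follows under the same conditions.

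**Key Words:** Asymptotic normality; Density estimation; Inverse probability weighting; Kaplan-Meier estimator; Parametric guide; Right censoring.

## 1 Introduction

When a lifetime is subject to right censoring, its density is commonly estimated by smoothing the estimator of Kaplan and Meier (1958). The result is a weighted sum of kernels in which each weight depends on the rest of the sample. This dependence is the main obstacle to proving a central limit theorem.

For complete data, Hjort and Glad (1995) proposed to fit a parametric density, called the guide, and to multiply it by a kernel estimate of the ratio between the true density and the fit. Talamakrouni *et al.* (2016) carried this parametrically guided kernel (PGK) estimator over to censored data. Their main result, Theorem 3.2 of that paper, states that the estimator is asymptotically normal, with a bias that depends on the guide and a variance that does not.

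Their proof, the only one of this theorem known to us, first treats a fixed guide by integration by parts and then passes to an estimated guide. It imports four results:

- a uniform rate for the Kaplan-Meier estimator (Lo and Singh (1986));
- an i.i.d. representation of that estimator with a remainder of order $n^{-1}\log n$ (Lo *et al.* (1989));
- the asymptotic normality of the unguided kernel estimator (Lo *et al.* (1989));
- a bound on the local oscillations of the Kaplan-Meier process (Gijbels and Veraverbeke (1989)).

Here we prove the theorem without any of them. We compare the Kaplan-Meier jumps with the independent weights that one could use if the censoring distribution were known. The two sets of weights satisfy the same linear recursion, up to an error that is a sample mean. Each step of the recursion takes a convex combination, so earlier errors are never amplified. The only probabilistic tools needed are moment calculations, Markov's inequality and Lindeberg's theorem.

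Several ingredients have a long history. Inverse censoring weights in density estimation go back to Blum and Susarla (1980). For the unguided estimator, the reduction to a sum with known censoring distribution appears in Mielniczuk (1986), Marron and Padgett (1987) and Diehl and Stute (1988), which are the works closest to ours in strategy. The recursion is the Volterra equation of the product-limit estimator. It is related to the redistribution algorithm of Efron (1967), see Strawderman and Baer (2024), and subtracting two such recursions is a discrete form of the Duhamel equation of Gill and Johansen (1990). The mean-zero identity that we use is a version of one in Robins and Rotnitzky (1992). The final bias and variance calculation is that of Hjort and Glad (1995, Section 2), with a censoring weight inserted.

The standard way to justify the change of weights is to express the jumps through the Kaplan-Meier estimator of the censoring distribution (see Satten and Datta (2001)) and to quote its uniform $\sqrt n$-rate (Breslow and Crowley (1974)). That route also gives our Theorem 3.1, but it leaves the difficulty inside the quoted theorem. Our contribution is a direct argument that needs no uniform limit theorem, and hence no empirical process or martingale theory.

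Section 2 defines the estimators and the two sets of weights. Section 3 states the results, and Section 4 concludes. Complete proofs are in the Appendix.

## 2 Methodology

The lifetime $T$ has density $f$ and distribution function $F$. The censoring time $C$ is independent of $T$ and has a continuous distribution function $G$. The data are $n$ independent copies $(X_i,\delta_i)$ of $X=\min(T,C)$ and $\delta=I(T\le C)$.

Write $H$ for the distribution function of $X$, and put $\tau_H=\sup\{x:H(x)<1\}$. A bar denotes a survival function, so that $\bar H=\bar F\bar G$. With probability one the $X_i$ are distinct and $\bar G(X_i)>0$.

Let $R_i=\sum_j I(X_j\ge X_i)$. The Kaplan-Meier estimator is given by $1-\widehat F(x)=\prod_{X_i\le x}(1-\delta_i/R_i)$. Its jump at $X_i$ is therefore

$$
W_i=\frac{\delta_i}{R_i}\big(1-\widehat F(X_i-)\big). \tag{2.1}
$$

Fix a point $t<\tau_H$. Let $K$ be a kernel supported on $[-1,1]$, let $h=h_n>0$ be a bandwidth, let $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$ be a family of densities, and let $\widehat\theta$ be an estimator with values in $\Theta$. With $w_\theta(s)=f_\theta(t)/f_\theta(s)$, the PGK estimators of $f(t)$ and of the hazard $\lambda(t)=f(t)/\bar F(t)$ are

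$$
\widehat f_{\widehat\theta}(t)=\frac1h\sum_{i=1}^n K\Big(\frac{t-X_i}{h}\Big)w_{\widehat\theta}(X_i)\,W_i,
\qquad
\widehat\lambda_{\widehat\theta}(t)=\frac{\widehat f_{\widehat\theta}(t)}{1-\widehat F(t)}. \tag{2.2}
$$

Terms with $|X_i-t|>h$ are read as zero. Under the assumptions below, the remaining denominators are positive with probability tending to one, and the estimators may be defined arbitrarily otherwise.

We shall compare $W_i$ with the i.i.d. weights

$$
V_i=\frac{\delta_i}{n\bar G(X_i)}.
$$

Since $P(\delta=1\mid T)=\bar G(T)$, and $X=T$ when $\delta=1$, we have

$$
E\big[nV_i\,\varphi(X_i)\big]=\int\varphi(s)f(s)\,ds \tag{2.3}
$$

for every measurable $\varphi\ge0$ that vanishes outside $(-\infty,\tau_H)$.

## 3 Asymptotic results

We first compare the two sets of weights. The limit laws of the density and hazard estimators then follow from this comparison.

### 3.1 Kaplan-Meier weights

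The first result requires only the model of Section 2.

**Theorem 3.1.** *Let $b<\tau_H$, let $A_n\subset(-\infty,b]$ be non-random Borel sets, and put $\pi_n=P(T\in A_n)$. Then*

$$
\sum_{i:\,X_i\in A_n}|W_i-V_i|=O_p(n^{-1/2}\pi_n).
$$

For $A_n=[t-h,t+h]$, the factor $\pi_n$ will cancel the factor $1/h$ in (2.2). Because the absolute values are inside the sum, the terms may also be multiplied by any uniformly bounded factors, even ones that depend on the whole sample. This is why the kernel need not be smooth and why no preliminary theorem for a fixed guide is needed.

### 3.2 Guided kernel density estimator with an estimated guide

We work under the following conditions at the point $t<\tau_H$.

**Assumption 3.1.**

(A.1) *$K$ is a bounded, symmetric probability density that vanishes outside $[-1,1]$.*

(A.2) *$h$ is non-random, $h\to0$ and $nh\to\infty$.*

(A.3) *$f$ has two continuous derivatives near $t$, and $f(t)>0$.*

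**Assumption 3.2.** *There is a $\theta^*\in\Theta$ with the following properties.*

(B.1) *$f_{\theta^*}$ has two continuous derivatives near $t$, and $f_{\theta^*}(t)>0$.*

(B.2) *For some $L<\infty$, $|f_\theta(s)-f_{\theta^*}(s)|\le L\|\theta-\theta^*\|$ for all $(s,\theta)$ near $(t,\theta^*)$.*

(B.3) *$\widehat\theta-\theta^*=o_p((nh)^{-1/2})$.*

Put $r_{\theta^*}=f/f_{\theta^*}$ and $\mu_K^2=\int u^2K(u)\,du$, and define

$$
B_{\theta^*}(t)=\tfrac12h^2\mu_K^2\,r''_{\theta^*}(t)f_{\theta^*}(t),
\qquad
\sigma^2(t)=\frac{f(t)}{\bar G(t)}\int K^2(u)\,du .
$$

**Theorem 3.2.** *Let $t<\tau_H$. Under Assumptions 3.1 and 3.2,*

$$
\sqrt{nh}\Big(\widehat f_{\widehat\theta}(t)-f(t)-B_{\theta^*}(t)+o(h^2)\Big)\xrightarrow{d}\mathcal N\big(0,\sigma^2(t)\big),
$$

*where the term $o(h^2)$ is non-random.*

**Remark 3.1.** This contains Theorem 3.2 of Talamakrouni *et al.* (2016). The conclusion is the same, and their hypotheses imply ours:

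- Their kernel is in addition continuously differentiable, which gives (A.1).
- They assume $h\to0$ and $nh^2(\log n)^{-2}\to\infty$, which gives (A.2). Condition (A.3) is theirs.
- They take $(s,\theta)\mapsto f_\theta(s)$ twice continuously differentiable near $(t,\theta^*)$, with $f_{\theta^*}(t)>0$. This gives (B.1) and, by the mean value theorem, (B.2).
- They assume $\widehat\theta-\theta^*=O_p(n^{-1/2})$, which gives (B.3) because $h\to0$.

**Remark 3.2.** Taking $\Theta$ to be a single point gives the limit law for a fixed guide, which is part 2 of their Theorem 3.1. Part 1 of that theorem is an intermediate expansion that we neither use nor reprove. Its role is played by (5.4) below.

### 3.3 Guided kernel hazard estimator with an estimated guide

Theorem 3.1 also controls the denominator of the hazard estimator. By Remark 3.1, the next result contains Theorem 3.3 of Talamakrouni *et al.* (2016).

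**Theorem 3.3.** *Let $t<\tau_H$. Under Assumptions 3.1 and 3.2,*

$$
\sqrt{nh}\Big(\widehat\lambda_{\widehat\theta}(t)-\lambda(t)-\frac{B_{\theta^*}(t)}{\bar F(t)}+o(h^2)\Big)
\xrightarrow{d}\mathcal N\Big(0,\frac{\lambda(t)}{\bar H(t)}\int K^2(u)\,du\Big).
$$

## 4 Conclusion

The pointwise limit laws of the guided density and hazard estimators follow from one elementary bound on the Kaplan-Meier jumps. That bound allows the jumps and the estimated guide to be replaced in a single step, after which the calculation is the one for complete data. The argument also removes the differentiability of the kernel and weakens the bandwidth condition to $h\to0$ and $nh\to\infty$.

## 5 Appendix

We use Lindeberg's theorem in the following form (a special case of Billingsley (1995, Theorem 27.2)). Suppose that, for each $n$, the variables $\xi_{1n},\dots,\xi_{nn}$ are independent, centered and bounded in absolute value by a constant $c_n\to0$. If $\sum_i\operatorname{Var}(\xi_{in})\to\sigma^2>0$, then $\sum_i\xi_{in}\xrightarrow{d}\mathcal N(0,\sigma^2)$.

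**Proof of Theorem 3.1.** Put $q=\bar H(b)>0$ and $\widetilde F(x)=\sum_{X_j\le x}V_j$. For $x\le b$, let

$$
Z_j(x)=\frac{I(X_j\ge x)}{\bar G(x)}+nV_j\,I(X_j<x)-1 .
$$

Since $\bar G\ge q$ on $(-\infty,b]$, we have $|Z_j(x)|\le1/q$. By (2.3), $EZ_j(x)=\bar F(x)+F(x)-1=0$. Set $e_i=0$ if $X_i>b$, and otherwise

$$
e_i=\frac1n\sum_{j=1}^nZ_j(X_i)=\frac{R_i}{n\bar G(X_i)}+\widetilde F(X_i-)-1. \tag{5.1}
$$

Given $(X_i,\delta_i)$, the term $j=i$ is a constant and the other terms are independent and centered. All cross products thus have conditional mean zero, and

$$
E\big[\,|e_i|\;\big|\;X_i,\delta_i\big]\le E\big[e_i^2\;\big|\;X_i,\delta_i\big]^{1/2}\le\frac1{q\sqrt n}. \tag{5.2}
$$

Let $X_i\le b$. Multiplying (5.1) by $\delta_i/R_i$ gives $V_i=(\delta_i/R_i)\big(1-\widetilde F(X_i-)+e_i\big)$. Subtracting (2.1) and writing $D=\widetilde F-\widehat F$, we obtain

$$
V_i-W_i=\frac{\delta_i}{R_i}\big(e_i-D(X_i-)\big). \tag{5.3}
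$$

The left side is the jump of $D$ at $X_i$, so

$$
D(X_i)=\Big(1-\frac{\delta_i}{R_i}\Big)D(X_i-)+\frac{\delta_i}{R_i}\,e_i .
$$

Put $N=1+\sum_jI(X_j>b)$. Then $R_i\ge N$, and hence $|D(X_i)|\le|D(X_i-)|+|e_i|/N$. As $D$ is a step function that starts at zero, it follows that $|D|\le N^{-1}\sum_j|e_j|$ on $(-\infty,b]$.

Insert this in (5.3) and sum. With $a_i=\delta_iI(X_i\in A_n)$,

$$
\sum_{i:\,X_i\in A_n}|W_i-V_i|\le\frac1N\sum_ia_i|e_i|+\frac1{N^2}\Big(\sum_ia_i\Big)\Big(\sum_j|e_j|\Big).
$$

By (5.2) and $Ea_i\le\pi_n$, the three sums on the right have expectations at most $\sqrt n\,\pi_n/q$, $n\pi_n$ and $\sqrt n/q$, respectively. Also $N/n\to q>0$ in probability. Markov's inequality, applied to each sum, gives the result. $\square$

**Proof of Theorem 3.2.** Choose an interval $J=[t-\eta,t+\eta]$, with $\eta>0$ and $t+\eta<\tau_H$, on which $f$ and $f_{\theta^*}$ have two continuous derivatives, $f_{\theta^*}>0$, and (B.2) applies. Take $n$ so large that $A_n=[t-h,t+h]\subset J$. Then $\pi_n=O(h)$. Define

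$$
Y_i=nV_i\,K\Big(\frac{t-X_i}h\Big)w_{\theta^*}(X_i),
\qquad
\widetilde f(t)=\frac1{nh}\sum_{i=1}^nY_i .
$$

1\. *Reduction to $\widetilde f(t)$.* By (B.2), for $\theta$ near $\theta^*$ the values of $f_\theta$ on $J$ lie in a fixed compact subinterval of $(0,\infty)$, where division is bounded and Lipschitz. So there is a constant $M$ such that, for these $\theta$,

$$
w_\theta\le M\quad\text{and}\quad|w_\theta-w_{\theta^*}|\le M\|\theta-\theta^*\|\quad\text{on }J.
$$

By (A.2) and (B.3), these bounds apply to $\widehat\theta$ with probability tending to one. In that event,

$$
\big|\widehat f_{\widehat\theta}(t)-\widetilde f(t)\big|
\le\frac{M\sup K}{h}\Big(\sum_{X_i\in A_n}|W_i-V_i|+\|\widehat\theta-\theta^*\|\sum_{X_i\in A_n}V_i\Big).
$$

The first sum is $O_p(n^{-1/2}h)$ by Theorem 3.1 with $b=t+\eta$. The second has mean $\pi_n$ by (2.3), so it is $O_p(h)$. Therefore

$$
\widehat f_{\widehat\theta}(t)-\widetilde f(t)=O_p(n^{-1/2})+O_p(1)\|\widehat\theta-\theta^*\|=o_p\big((nh)^{-1/2}\big). \tag{5.4}
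$$

2\. *Limit law of $\widetilde f(t)$.* By (2.3), Taylor's formula and the symmetry of $K$,

$$
E\widetilde f(t)=\frac{EY_1}{h}=f_{\theta^*}(t)\int_{-1}^1K(u)\,r_{\theta^*}(t-hu)\,du=f(t)+B_{\theta^*}(t)+o(h^2). \tag{5.5}
$$

Since $(nV_1)^2=nV_1/\bar G(X_1)$, identity (2.3) also gives

$$
\frac{EY_1^2}{h}=\int_{-1}^1K^2(u)\,\frac{w^2_{\theta^*}(t-hu)\,f(t-hu)}{\bar G(t-hu)}\,du\longrightarrow\sigma^2(t),
$$

by continuity at $t$ and $w_{\theta^*}(t)=1$. As $(EY_1)^2/h=O(h)$, we get $\operatorname{Var}(Y_1)/h\to\sigma^2(t)$.

The $Y_i$ are i.i.d. and bounded uniformly in $n$, and $nh\to\infty$. Lindeberg's theorem therefore applies to $\xi_{in}=(Y_i-EY_i)/\sqrt{nh}$ and yields

$$
\sqrt{nh}\,\big(\widetilde f(t)-E\widetilde f(t)\big)\xrightarrow{d}\mathcal N\big(0,\sigma^2(t)\big).
$$

Together with (5.4) and (5.5), this proves the theorem. $\square$

**Proof of Theorem 3.3.** Theorem 3.1 with $A_n=(-\infty,t]$ gives $\widehat F(t)-\widetilde F(t)=O_p(n^{-1/2})$. By (2.3), $\widetilde F(t)$ is an average of bounded i.i.d. variables with mean $F(t)$. Hence $\widehat F(t)-F(t)=O_p(n^{-1/2})$. Since $\bar F(t)>0$, and $\widehat f_{\widehat\theta}(t)=O_p(1)$ by Theorem 3.2,

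$$
\widehat\lambda_{\widehat\theta}(t)=\frac{\widehat f_{\widehat\theta}(t)}{\bar F(t)}+O_p(n^{-1/2}).
$$

Now apply Theorem 3.2, using $h\to0$ and $\sigma^2(t)/\bar F^2(t)=[\lambda(t)/\bar H(t)]\int K^2(u)\,du$. $\square$
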